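# Overshoot of Bayesian model selection and its four-thirds limit for Gaussian peaks of known width

Claude

*Autonomous unpublished manuscript*

**Abstract.** As data improve, Bayesian model selection (BMS) is expected to pass from coarse models to finer ones and to stop at the ground truth. We show that it can overshoot, and we determine by how much. We consider regression on Gaussian peaks of a known common width, with exponential priors on the amplitudes, Gaussian priors on the centers, and finitely many candidate models. Let $\kappa$ be the sample size divided by the noise variance. For $K_0<K\le(4K_0-2)/3$ and every large $\kappa_1$, we construct a ground truth with $K_0$ peaks, depending on $\kappa_1$, for which the BMS chooses $K$ peaks with high probability at every $\kappa\in[\kappa_1,\kappa_1^{1+\eta}]$. Here $\eta>0$ is fixed, and the Bayes factor is at least $\kappa^\eta$. The choice later falls back to $K_0$. Conversely, for every ground truth with bounded parameters, models with more than $4K_0/3$ peaks are rejected with high probability at every $\kappa\in[\kappa_1,\kappa_1^2]$ outside a set of logarithmic measure $O(\log\log\kappa_1)$. For unknown widths and a dense design, we prove an overshoot from 21 peaks, but no upper bound.

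## I. Introduction

Counting the peaks in a noisy spectrum is a basic task of data analysis. The BMS does it by maximizing the marginal likelihood over the number $K$ of peaks. No penalty is imposed by hand. A larger model spreads its prior over more functions, and this is expected to guard against superfluous peaks [1].

Tokuda, Nagata and Okada [2] studied how this protection depends on the fineness $\kappa=n\beta$, where $n$ is the sample size and $\beta^{-1}$ the noise variance. They followed the chosen model numerically for ground truths with one or two Gaussian peaks. In their phase diagram the chosen $K$ only rises with $\kappa$, and it stops at the true value $K_0$. They interpreted this as a passage from coarse-grained to fine-grained descriptions.

Existing theory mainly describes the end of this passage. For a fixed ground truth, singular learning theory gives the asymptotic marginal likelihood [3,4]. Chambaz and Rousseau [5] bound the probability that a Bayesian estimator overestimates the order of a fixed mixture by $O(n^{-1/2})$, up to logarithms. Overestimation is known for misspecified components [6] and for the number of clusters under a Dirichlet process prior [7]. Results that are uniform in the truth include minimax rates for the mixing measure [8,9] and order estimation under separation conditions [10].

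Three questions remain about the passage itself. First, can a correctly specified BMS prefer more than $K_0$ peaks, decisively and over a long range of large $\kappa$? Second, if so, how many peaks can it add? Third, does this happen with the model and prior used in [2]?

Here we answer the first and third questions affirmatively. For known widths we answer the second to within one peak, and exactly when $K_0\equiv2\pmod 3$. The limit is four thirds of the true number. The lower bound comes from a ground truth whose weak peaks are imitated by a larger number of narrow doublets. The upper bound comes from a flow that deletes one peak, preserves moments, and has a controlled Jacobian however the peaks are clustered.

Moment matching and Gauss quadrature are established tools for mixtures [8,9]. Our flow runs through quadratures with prescribed nodes, which belong to the classical theory of canonical representations [11,12]. Jacobians of such representations were computed in [13]. What we add is the comparison of prior volumes between different numbers of peaks.

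## II. Statistical ensemble of Gaussian peaks

We observe independent $Y_i\sim\mathcal N(f_0(x_i),\beta^{-1})$ at $n$ equally spaced points. The points span a fixed window of length $L$ that has $0$ in its interior. The candidates are $f^0=0$ and

$$f^K(x;w)=\sum_{k=1}^K a_k\exp\Big(-\frac{b_k}2(x-c_k)^2\Big),\qquad 1\le K\le K_{\max}.$$

Under the prior $p(w\mid f^K)$ all parameters are independent, $a_k$ is exponential, and $c_k$ is centered Gaussian. We treat two cases.

* **Known widths.** All $b_k$ equal a known constant, which we rescale to $1$. We call $n$ admissible if $n>4K_{\max}$.
* **Unknown widths.** Each $b_k$ is exponential, as in [2]. We call $n$ admissible if $n\ge\kappa^2$.

The scales of the priors are arbitrary, but the same for all peaks and all $K$. The ground truth $f_0$ has $K_0$ distinct peaks with positive amplitudes, where $1\le K_0\le K_{\max}$. It is *$B$-bounded* if its parameters are at most $B$ in absolute value.

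Put $\|\phi\|_n^2=n^{-1}\sum_i\phi(x_i)^2$ and $\|\phi\|_{\rm c}^2=L^{-1}\int\phi^2dx$. Integrals and suprema in $x$ are over the window. Define

$$Z_K=\int e^{-\frac\kappa2\|f^K-f_0\|_{\rm c}^2}\,p(w\mid f^K)\,dw,\qquad \tilde Z_K=\int e^{-\frac\beta2\sum_i(Y_i-f^K(x_i;w))^2}\,p(w\mid f^K)\,dw .$$

The BMS maximizes $\tilde Z_K$. The noise-free quantity $-\kappa^{-1}\log Z_K$ is the scaling function of [2]. Our results cover both.

Given $\eta>0$, we say that **$f^K$ beats $f^k$** at $\kappa$ if

$$Z_K\ge\kappa^\eta Z_k\quad\text{and}\quad \Pr\big(\tilde Z_K\ge\kappa^\eta\tilde Z_k\big)\ge1-\kappa^{-\eta}\ \text{ for every admissible }n .$$

Constants $C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the window, the prior, $B$ and $K_{\max}$. They do not depend on $n$ or $\kappa$, nor on the ground truth unless we say so.

## III. Prior volume

Let $\|\cdot\|$ denote $\|\cdot\|_{\rm c}$ or any $\|\cdot\|_n$ with admissible $n$. The quantity that governs the BMS is the prior volume

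$$V_K(r)=\int_{\|f^K-f_0\|\le r}p(w\mid f^K)\,dw .$$

**Lemma 1.** Fix $\eta,A>0$ and let $\kappa$ be sufficiently large. Then $f^K$ beats $f^k$ if, for each of these norms,

$$V_K(\kappa^{-1/2})\ge\kappa^{4\eta}\max\big\{V_k(\kappa^{-1/2}\log\kappa),\ \kappa^{-A}\big\}.\tag{1}$$

For known widths we identify $w$ with the measure $\nu=\sum_ka_k[c_k]$, where $[c]$ is the unit mass at $c$. We write $f_\nu(x)=\int e^{-(x-c)^2/2}d\nu(c)$ and $m_j(\nu)=\int c^jd\nu$. Let $U_k(r)$ be the part of $V_k(r)$ in which every center lies in $I=[-B-1,B+1]$.

**Lemma 2.** Let the widths be known and the ground truth $B$-bounded.

(a) For a signed measure with at most $M\le4K_{\max}$ atoms in a fixed bounded interval,
$$\|f_\nu\|\asymp\sup|f_\nu|\asymp\max_{j<M}|m_j(\nu)|.$$

(b) If $\|f^k-f_0\|\le r$, every peak of $f^k$ with center $c\notin I$ has norm $O(r)$ and supremum $O(|c|r)$.

(c) There is $\gamma\in(0,1/2]$ such that, for $k\ge1$ and small $r$,

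$$V_k(r)\le U_k(r)+Cr^\gamma V_{k-1}(Cr).\tag{2}$$

Both lemmas are proved in Appendix A.

## IV. Four-thirds law for known widths

**Theorem 1.** Let the widths be known, and let $K_0<K\le\min\{(4K_0-2)/3,K_{\max}\}$. There is $\eta>0$ such that, for every sufficiently large $\kappa_1$, some $K_0$-bounded ground truth with $K_0$ peaks has the following properties.

(i) $f^K$ beats every other candidate at every $\kappa\in[\kappa_1,\kappa_1^{1+\eta}]$.

(ii) $f^{K_0}$ beats every other candidate at all sufficiently large $\kappa$.

The BMS therefore has a transition from a finer model to a coarser one. The smallest case of the theorem is $K_0=5$, $K=6$.

The mechanism is a difference in prior cost. Splitting a strong peak into a doublet of separation $\epsilon$ changes the signal by order $\epsilon^2$ and costs a prior factor $\epsilon$. Adding a weak peak with an effect of the same size costs $\epsilon^2$. In a tight cluster, Gauss quadrature produces $u$ weak peaks that look like $2u-1$ splittings. The splittings use more peaks, but they cost $\epsilon^{2u-1}$ instead of $\epsilon^{2u}$. Appendix B makes this precise and excludes all other competitors.

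The construction cannot be improved by more than one peak.

**Theorem 2.** Let the widths be known, fix $B$, and let $4K_0/3<K\le K_{\max}$. There are $\eta,C>0$ with the following property. For every $B$-bounded ground truth with $K_0$ peaks and every $\kappa_1\ge C$, the model $f^{K-1}$ beats $f^K$ at every $\kappa\in[\kappa_1,\kappa_1^2]$ outside a nonrandom set $X$ with

$$\int_X\frac{d\kappa}\kappa\le C\log\log\kappa_1 .$$

The interval in Theorem 1 has logarithmic measure $\eta\log\kappa_1$, which is far larger than this bound. When $K_0\equiv2\pmod3$, every integer $K$ with $K_0<K\le K_{\max}$ falls under one of the two theorems. Otherwise at most one value is left open.

Theorem 2 needs no separation between the true peaks and no lower bound on their amplitudes. It rests on the following inequality, and both are proved in Appendix C.

**Proposition 3.** Under the assumptions of Theorem 2, there is $\gamma'>0$ such that, for small $r$ and uniformly in the ground truth,

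$$V_K(r)\le Cr^{\gamma'}V_{K-1}(Cr).$$

The number $4/3$ enters through a count. At least half of the peaks have their nearest neighbor on the same side. We show that these peaks can be moved, and all amplitudes varied, with a controlled distortion of volume. This gives at least $3K/2$ variables. When they outnumber the $2K_0$ moments to be preserved, one peak can be deleted.

## V. Overshoot for unknown widths

Unknown widths give the smaller models many more ways to fit the data. An overshoot still occurs.

**Theorem 4.** Let the widths be unknown and $K_{\max}\ge22$. There is $\eta>0$ such that, for every sufficiently large $\kappa_1$, some ground truth with $21$ peaks has the following property: $f^{22}$ beats each of $f^0,\dots,f^{21}$ at every $\kappa\in[\kappa_1,\kappa_1^{1+\eta}]$. The true parameters satisfy $c_k=0$, $1/2\le b_k\le2$ and $a_k\le11$.

This covers the model, prior and scaling function of [2] without modification. The proof, in Appendix D, applies the quadrature construction to the widths of concentric peaks.

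## VI. Discussions

The coarse-to-fine picture of [2] does not extend to all ground truths. For known widths, what holds uniformly is the bound $4K_0/3$ outside a short set of finenesses. A fixed positive prior on $K$ changes neither conclusion, since all our Bayes factors diverge.

Our ground truths are special and depend on $\kappa_1$. Both features are unavoidable. Consistency rules out a lasting overshoot at a fixed truth. Moreover, $\tilde Z_K/\tilde Z_{K_0}$ has mean one when the truth is drawn from the prior of $f^{K_0}$. The truths at which $f^K$ beats $f^{K_0}$ at a given $\kappa$ thus have prior mass $O(\kappa^{-\eta})$. The results are asymptotic, and we make no claim about the fineness reached in a particular experiment.

We have not decided the cases $3K\in\{4K_0-1,4K_0\}$ with $K>K_0$, nor whether the exceptional set in Theorem 2 can be removed. For unknown widths we have no upper bound, and we have not tried to minimize the number 21.

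## Appendix A: Derivation of the volume relations

**Proof of Lemma 1.** Put $R=\log\kappa$. Call a quantity negligible if it decays faster than every power of $\kappa$. The claim for $Z$ follows from

$$Z_K\ge e^{-1/2}V_K(\kappa^{-1/2}),\qquad Z_k\le V_k(R\kappa^{-1/2})+e^{-R^2/2}.$$

For $\tilde Z$ we use the standard testing argument [14]. Let $v(w)\in\mathbb R^n$ have entries $\sqrt\beta\,(f^k(x_i;w)-f_0(x_i))$, so that $|v|=\sqrt\kappa\,\|f^k-f_0\|_n$. After division by a factor common to all candidates,

$$\tilde Z_k=\int e^{\xi\cdot v-|v|^2/2}\,p(w\mid f^k)\,dw,$$

where $\xi$ is a standard normal vector. Jensen's inequality on $\{|v|\le1\}$ gives $\tilde Z_K\ge V_K(\kappa^{-1/2})\,e^{\xi\cdot\bar v-1/2}$ for a nonrandom $\bar v$ with $|\bar v|\le1$. Hence $\tilde Z_K\ge\kappa^{-\eta}V_K(\kappa^{-1/2})$ except with negligible probability.

Parameters outside the cube $\max_l|w_l|\le R^2$ have negligible prior mass. Cover the part of the cube where $|v|>R$ by $\kappa^C$ sets on which $v$ varies by at most $1$. From each set choose one $v$ and put $e=v/|v|$. Let $G$ be the set of $\xi$ with $\xi\cdot e\le R/2$ for all these $e$. Its complement has negligible probability.

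Now $\mathbb E[1_G\,e^{\xi\cdot v-|v|^2/2}]=\Pr(\xi+v\in G)$. This is at most $1$ everywhere, and at most $e^{-(R/2-1)^2/2}$ on the covered part. By (1),

$$\mathbb E[1_G\tilde Z_k]\le2\kappa^{-4\eta}V_K(\kappa^{-1/2}).$$

Markov's inequality at the level $\kappa^{-2\eta}V_K(\kappa^{-1/2})$ completes the proof. ∎

**Proof of Lemma 2.** (a) Newton's interpolation formula at the atoms $c_1,\dots,c_M$ gives

$$f_\nu(x)=\sum_{j<M}g_j(x)\int\prod_{i\le j}(c-c_i)\,d\nu(c),\tag{A1}$$

where $g_j(x)$ is the divided difference of $c\mapsto e^{-(x-c)^2/2}$ at $c_1,\dots,c_{j+1}$. The integrals are related to $m_0,\dots,m_{M-1}$ by a bounded unipotent matrix. This gives the upper bounds.

The $g_j$ depend continuously on the nodes, even when nodes coincide. A nontrivial combination of them is $e^{-x^2/2}$ times a nonzero real exponential polynomial of order $M$, so it has fewer than $M$ real zeros. Their Gram matrix is therefore positive definite in every norm considered. As $n\to\infty$ it converges, uniformly in the nodes, to the Gram matrix for $\|\cdot\|_{\rm c}$. Compactness gives the lower bound.

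(b) Choose $h\in[L/(8K_0),L/(4K_0)]$, a multiple of the grid spacing if the norm is discrete. Let $S_h$ be translation by $h$, and let $c^0_l$ be the true centers. Apply $\prod_l(S_h-e^{hc_l^0})^2$ to $e^{x^2/2}(f^k-f_0)$. The true peaks are annihilated, and the result is

$$\sum_ia_ie^{-c_i^2/2}\,\psi(c_i)\,e^{c_ix},\qquad\psi(c)=\prod_l(e^{hc}-e^{hc_l^0})^2 .$$

Its norm on $\{x\le x_n-2K_0h\}$ is $O(r)$. Every term is nonnegative, so each obeys the same bound.

If $c<-B-1$, then $\psi(c)\gtrsim1$, and at least half of the squared norm of $e^{cx}$ lies on the left half of the window. If $c>B+1$, then $\psi(c)e^{cx}\gtrsim e^{c(x+2K_0h)}$, and the same argument applies to the right half. This bounds the norm of the peak. The bound on its supremum follows because $e^{cx}$ is comparable to its maximum on a fraction $\gtrsim1/|c|$ of the design.

(c) A peak of norm $O(r)$ has $a\le\sqrt r$ or $e^{-(|c|+C)^2/2}\lesssim\sqrt r$. Both events have prior probability $O(r^\gamma)$ for some $\gamma\in(0,1/2]$. Deleting such a peak changes the function by $O(r)$ in norm. Independence of the peaks and part (b) give (2). ∎

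## Appendix B: Derivation of the overshoot

### 1. Doublets and their quadrature

Fix integers $s\ge t>u\ge1$, points $y_1<\dots<y_s$ in $(-1,1)$, and positive numbers $\lambda_1,\dots,\lambda_t$. Constants below may depend on these choices. Put

$$K_0=s+u,\quad K=s+t,\quad q(y)=\prod_{i\le s}(y-y_i),\quad\lambda=\sum_{i\le t}\lambda_i[y_i],\quad d_i=\frac{\sqrt{\lambda_i}}{|q'(y_i)|}.$$

For small $\epsilon$ define the $K$-atom measure

$$\nu^*=\sum_{i\le t}\tfrac12\big([y_i-\epsilon d_i]+[y_i+\epsilon d_i]\big)+\sum_{i>t}[y_i].$$

Then $\epsilon^{-2}q^2\nu^*\to\lambda$ as $\epsilon\to0$.

Let $\nu^0$ be the $K_0$-point Gauss quadrature of $\nu^*$. It has positive weights and distinct nodes in the convex hull of the support of $\nu^*$. It satisfies

$$m_j(\nu^0)=m_j(\nu^*)\ \ (j<2K_0),\qquad m_j(\nu^0)-m_j(\nu^*)=O(\epsilon^2)\ \ (\text{each }j\ge2K_0).\tag{B1}$$

For the second relation, divide $y^j$ by $q^2$ and use $\int q^2d\nu^0=\int q^2d\nu^*=O(\epsilon^2)$.

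**Lemma 5.** Let $\nu$ be a positive measure with at most $K_{\max}$ atoms and $m_j(\nu)-m_j(\nu^*)=O(\epsilon^2)$ for $j\le2s$. Then each $y_i$ has a *main atom* of weight $\asymp1$ within distance $O(\epsilon)$. For fixed $\rho>0$, if no other atom lies within $\rho$ of $y_i$, this main atom has mass $o(1)$ under $\epsilon^{-2}q^2\nu$.

*Proof.* We have $\int q^2d\nu=O(\epsilon^2)$. Let $\ell_i(y)=q(y)/(q'(y_i)(y-y_i))$. Then $\int\ell_i^2d\nu=1+O(\epsilon^2)$, and the region $|y-y_i|>C_1\epsilon$ contributes $O(C_1^{-2})$. For large fixed $C_1$, the remaining region has mass at least $1/2$. This gives a main atom.

Next, $\int(y-y_i)\ell_i^2\,d\nu=O(\epsilon^2)$, and the region $|y-y_i|>\rho$ contributes $O(\epsilon^2/\rho)$. A solitary main atom is therefore within $O(\epsilon^2/\rho)$ of $y_i$. ∎

### 2. Choice of the doublets

For Theorem 1 take $u=K-K_0+1$, $t=2u-1$ and $s=K_0-u$. The condition $s\ge t$ is exactly $3K\le4K_0-2$.

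For $S\subset\{1,\dots,s\}$ and $u'\ge0$, consider the signed measures supported on $\{y_i:i\in S\}$ and $u'$ arbitrary further points. Let $\Sigma(S,u')\subset\mathbb R^{2u}$ be the Zariski closure of their moment vectors $(m_j)_{j<2u}$. As the closure of a polynomial image, it is irreducible and has dimension at most $|S|+2u'$. The set $H=\Sigma(\{1,\dots,t\},0)$ is a hyperplane.

Call $(S,u')$ *cheap* if $|S|+2u'\le t$ and $(|S|,u')\ne(t,0)$. For a cheap pair, $\Sigma(S,u')$ does not contain $H$. Otherwise it would equal $H$, by irreducibility and dimension. This is impossible for $u'=0$ because $|S|<t$. It is impossible for $u'\ge1$ because the moment curve spans $\mathbb R^{2u}$.

We can therefore fix positive $\lambda_i$ such that the moment vector of $\lambda$ has positive distance from every cheap $\Sigma(S,u')$.

### 3. Comparison of volumes

Put

$$\delta=\epsilon^\theta,\qquad\theta=\frac{\gamma}{2(4K_0+1)K},\qquad r_0=\epsilon^2\delta^{2K_0}.$$

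The ground truth is $\nu^0$ dilated by $c=\delta y$. We describe all measures in the coordinate $y$. By (B1) and Lemma 2(a), the function given by $\nu^*$ is within $O(r_0)$ of $f_0$.

*Lower bound.* Describe a doublet by its mass $A$, mean $m$, separation $g$ and weight fraction $\vartheta$. It integrates a polynomial $\phi$ to $A\{\phi(m)+g^2\chi(m,g,\vartheta)\}$, where $\chi$ is a polynomial.

Starting from $\nu^*$, vary the mass and mean of each of the $s$ groups by at most $r_0$. Vary each $g$ by at most $r_0/\epsilon$ and each $\vartheta$ by at most $r_0/\epsilon^2$. The moments change by $O(r_0)$, and the Jacobian of these coordinates is $\asymp1$. Hence

$$V_K(Cr_0)\gtrsim\delta^Kr_0^{2s}(r_0^2/\epsilon^3)^t=\epsilon^{4s+t+\gamma/2}.\tag{B2}$$

*Upper bound.* Let $r=O(r_0\delta^{-1/2})$, and let $\nu$ be counted in $U_k(r)$. Lemma 2(a) and (B1) give

$$m_j(\nu)-m_j(\nu^*)=O(r\delta^{-j})=o(\epsilon^2)\qquad(j<2K_0).$$

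So Lemma 5 applies, and the first $2u$ moments of $\epsilon^{-2}q^2\nu$ converge to those of $\lambda$.

Fix a small $\rho$. Among the atoms that are not main, let $t'$ lie within $\rho$ of some $y_i$, and let $u'$ lie elsewhere. In $\epsilon^{-2}q^2\nu$, delete the solitary main atoms and move every remaining atom within $\rho$ of $y_i$ onto $y_i$. The moments change by $O(\rho)+o(1)$. The resulting vector lies in some $\Sigma(S,u')$ with $|S|\le t'$.

For small enough $\rho$ this pair is not cheap. Consequently either $t'+2u'\ge t+1$, or $(t',u')=(t,0)$. The second alternative forces $k=K$.

Every atom of $\nu$ satisfies $a\lesssim\min\{1,\epsilon^2/q(y)^2\}$. This region of the $(a,y)$ plane has area $O(\epsilon)$. Its part outside the $\rho$-neighborhoods has area $O(\epsilon^2)$.

Given the other atoms, the first $2s$ moments of the main atoms lie in a cube of side $\epsilon^2$. The map from $s$ ordered atoms to these moments is injective. Its Jacobian is the product of the weights and the fourth powers of the mutual distances, which is $\gtrsim1$ here. The main atoms thus occupy volume $O(\epsilon^{4s})$.

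It follows that $U_K(r)\lesssim\epsilon^{4s+t}$, and that $U_k(r)\lesssim\epsilon^{4s+t+1}$ for $k\ne K$. Iterating (2) gives

$$V_k(r_0\delta^{-1/2})\lesssim\epsilon^{4s+t+\gamma}\qquad(k\ne K).\tag{B3}$$

**Proof of Theorem 1.** By (B2) and (B3), condition (1) holds for some $\eta>0$ whenever $r_0\delta^{-1/8}\le\kappa^{-1/2}\le r_0\delta^{-1/4}$. Choose $\epsilon$ so that $\kappa_1^{-1/2}=r_0\delta^{-1/4}$, and decrease $\eta$ if necessary. This proves (i).

For (ii), fix this ground truth, let constants depend on it, and let $r\to0$. Repeat the existence argument for main atoms and the volume count, with $q$ vanishing at the $K_0$ true centers and with $\epsilon^2$ replaced by $r$. This gives $U_k(r)=0$ for $k<K_0$, and $U_k(r)\lesssim r^{2K_0+(k-K_0)/2}$ otherwise. By (2), $V_k(r)\lesssim r^{2K_0+\gamma}$ for $k\ne K_0$. Since $V_{K_0}(r)\gtrsim r^{2K_0}$, Lemma 1 applies. ∎

## Appendix C: Derivation of the four-thirds bound

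Put $J=2K_0$, and let $Q$ be the monic polynomial of degree $K_0$ vanishing at the true centers. Since $K-1\ge K_0$, we have $V_{K-1}(r)\gtrsim r^{2K-2}$. By (2), Proposition 3 will follow from

$$U_K(r)\lesssim r^{1/J}\log(1/r)\,V_{K-1}(Cr).\tag{C1}$$

Let $\nu$ be counted in $U_K(r)$, with $c_1<\dots<c_K$. By Lemma 2(a), its mass is bounded and

$$\int Q^2d\nu\lesssim r.\tag{C2}$$

On bounded sets the prior is comparable to Lebesgue measure. We may discard the configurations in which some weight or gap is less than $r^{2K}$, because their volume is $O(r^{2K})$.

### 1. A flow that deletes a peak

At least $\lceil K/2\rceil$ atoms have their nearest neighbor on the same side. We take this side to be the left, the other case being its mirror image. Since $3K>2J$, we have $J+1-K\le\lceil K/2\rceil$.

If $K\le J+1$, choose a set $\mathcal M$ of $d=J+1-K$ such atoms and call them *mobile*. The other atoms form the set $\mathcal P$ of *pinned* atoms. If $K>J+1$, put $d=0$, pin the first $J+1$ atoms, and freeze the rest entirely. In both cases $|\mathcal P|+2d=J+1$. There are finitely many choices, and we fix one.

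For $j\in\mathcal M$, the gap $g_j=c_j-c_{j-1}$ is the distance from $c_j$ to the nearest other atom. Put

$$T(z)=\prod_{i\in\mathcal P}(z-c_i),\qquad P(z)=\prod_{j\in\mathcal M}(z-c_j).$$

Write $\Delta(\cdot)$ for the product of the distances between the roots of a polynomial.

Consider the map from the pinned weights, mobile weights and mobile positions to $(m_0,\dots,m_J)$. Its Jacobian is a confluent Vandermonde determinant, of absolute value

$$\mathcal J=\Delta(T)\,\Delta(P)^4\prod_{j\in\mathcal M}a_jT(c_j)^2>0 .$$

So there is a smooth flow $\nu_\sigma$ in these variables that increases $m_J$ by $\sigma$ and fixes $m_0,\dots,m_{J-1}$. It preserves the measure $\mathcal J\,da\,dc$. Let $(\sigma_-,\sigma_+)$ be its maximal interval with positive weights and distinct atoms. Let $P_\sigma$ be the polynomial $P$ of $\nu_\sigma$.

The flow is explicit. The Stieltjes transform of $\nu_\sigma-\nu$ has denominator $TPP_\sigma$, of degree $J+1$, and it is asymptotic to $\sigma z^{-J-1}$ at infinity. Therefore

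$$\int\frac{d(\nu_\sigma-\nu)(c)}{z-c}=\frac{\sigma}{T(z)P(z)P_\sigma(z)} .$$

The left side has only simple poles, so the three factors are coprime for $\sigma\neq0$. Comparing residues at the roots of $P$ gives

$$\frac{P_\sigma(z)}{P(z)}=1-\sigma R(z),\qquad R(z)=\sum_{j\in\mathcal M}\frac{\omega_j}{z-c_j},\qquad\omega_j=\frac1{a_jT(c_j)P'(c_j)^2}.\tag{C3}$$

The other residues give, for $i\in\mathcal P$ and $j\in\mathcal M$,

$$a_i(\sigma)=a_i+\frac{\sigma}{T'(c_i)P(c_i)^2\,(1-\sigma R(c_i))},\qquad a_j(\sigma)=\frac{\sigma}{(TPP_\sigma')(c_j(\sigma))}.\tag{C4}$$

At a finite endpoint of $(\sigma_-,\sigma_+)$, the positions converge by (C3). The weights stay bounded because mass is conserved. By (C4), no two atoms collide and no mobile weight vanishes. Hence some pinned weight vanishes at that endpoint.

Since $\int Q^2d\nu_\sigma=\int Q^2d\nu+\sigma$ is nonnegative, (C2) gives $|\sigma_-|\lesssim r$. Let $\sigma_*$ be the endpoint nearer to $0$. For each $i\in\mathcal P$, the quantity $1-\sigma R(c_i)$ is positive on the whole symmetric interval $|\sigma|<|\sigma_*|$. Thus

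$$|\sigma_*|\lesssim r,\qquad|\sigma_*R(c_i)|\le1\quad(i\in\mathcal P).\tag{C5}$$

### 2. Control of the mobile atoms

**Lemma 6.** For every $j\in\mathcal M$, we have $|\omega_j|\le d\,2^d\,g_j\max_{i\in\mathcal P}|R(c_i)|$.

*Proof.* For $j\in\mathcal M$, put $z_j=c_{j-1}$ if $j-1$ is pinned. If $j-1$ is mobile, then $\omega_{j-1}$ and $\omega_j$ have the same sign by (C3). In that case let $z_j$ be a zero of $R$ in $(c_{j-1},c_j)$. The intervals $[z_j,c_j]$ are disjoint and have lengths $e_j\le g_j$. Let $E$ be their union, and put

$$A_k(x)=\prod_{l\in\mathcal M,\ l\ne k}\frac{|x-c_l|}{|x-z_l|}.$$

The polynomial $RP$ has degree less than $d$. Interpolating it at the $z_k$ and evaluating at $c_j$ gives

$$|\omega_j|\le e_j\sum_{k\in\mathcal M}|R(z_k)|\,\frac{e_k}{|c_j-z_k|}\,\frac{A_k(z_k)}{A_j(c_j)} .$$

With $D=|c_j-z_k|$, it suffices to prove $A_k(z_k)/A_j(c_j)\le2^dD/e_k$.

The factors of $A_k(z_k)$ with $l<k$ are at most $1$. The factors of $A_j(c_j)$ with $l<j$ are at least $1/2$, since $c_j-c_l\ge g_l\ge e_l$ by the nearest-neighbor condition. Hence

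$$\log\frac{A_k(z_k)}{2^dA_j(c_j)}\le\int_{E\cap(c_k,\infty)}\frac{dy}{y-z_k}-\int_{E\cap(c_j,\infty)}\frac{dy}{y-c_j}.$$

If $j\ge k$, the range $y>c_j$ contributes at most $0$, and the range $c_k<y<c_j$ contributes at most $\log(D/e_k)$.

If $j<k$, the range $y>c_k$ contributes at most

$$\int_{c_k}^\infty\Big(\frac1{y-z_k}-\frac1{y-c_j}\Big)dy=\log\frac{D+e_k}{e_k}.$$

The interval $[z_k,c_k]$ contributes $-\log((D+e_k)/D)$, and the rest contributes at most $0$. The total is again at most $\log(D/e_k)$. ∎

By (C5) and Lemma 6, $|\sigma_*\omega_j|\lesssim g_j$.

For complex $\sigma$, the roots of the polynomial $P_\sigma$ in (C3) are the eigenvalues of $\operatorname{diag}(c_j)+\sigma\,\omega\mathbf 1^{\top}$. By Gershgorin's theorem they lie in the discs $|z-c_j|\le d\,|\sigma\omega_j|$. In particular, the atoms of $\nu_{\sigma_*}$ lie in a fixed bounded interval.

For $|\sigma|\le|\sigma_*|/C$, the radii are at most $g_j/3$. The discs are then disjoint and each contains one root, so $|\operatorname{disc}P_\sigma|\lesssim\Delta(P)^2$. The discriminant is a polynomial in $\sigma$ of bounded degree. Cauchy's estimates for its coefficients extend the bound to $|\sigma|\le|\sigma_*|$. Hence

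$$\Delta(P_{\sigma_*})^2\lesssim\Delta(P)^2.\tag{C6}$$

### 3. Change of variables

For $d\ge1$, the Hankel determinant

$$\det\Big(\int c^{k+l}\,T(c)\,d\nu\Big)_{0\le k,l<d}=\Delta(P)^2\prod_{j\in\mathcal M}a_jT(c_j)$$

involves only moments of order at most $2d-2+|\mathcal P|=J-1$. It is therefore constant along the flow. Dividing $\mathcal J$ by it, we obtain

$$\frac{\mathcal J(\sigma)}{\mathcal J(0)}=\frac{\Delta(P_\sigma)^2}{\Delta(P)^2}\prod_{l\in\mathcal P}(1-\sigma R(c_l)).$$

This also holds for $d=0$, when both sides equal $1$.

Let $i$ be a pinned atom with $a_i(\sigma_*)=0$. From (C4),

$$\Big|\frac{da_i}{d\sigma}(\sigma_*)\Big|=\frac{a_i}{|\sigma_*|\,(1-\sigma_*R(c_i))}.$$

Combining these two identities with (C5) and (C6) gives

$$\frac{\mathcal J(\sigma_*)}{\mathcal J(0)}\,\Big|\frac{da_i}{d\sigma}(\sigma_*)\Big|\lesssim\frac{a_i}{|\sigma_*|}.\tag{C7}$$

Let $\nu'$ consist of the other $K-1$ atoms of $\nu_{\sigma_*}$. The flow extends smoothly through zero pinned weights, because $\mathcal J$ does not vanish there. Flowing backward recovers $\nu$ from $(\nu',c_i,\sigma_*)$. Since $\mathcal J\,da\,dc$ is invariant, the Jacobian of this map is the left side of (C7).

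The new variables obey three restrictions.

* The measure $\nu'-\nu$ has at most $J+1$ atoms, and its first $J+1$ moments are $0,\dots,0,\sigma_*$. By Lemma 2(a), $\|f_{\nu'}-f_0\|\lesssim r$. The parameters of $\nu'$ are bounded.
* Solving $a_i(\sigma_*)=0$ gives $1/\sigma_*=R(c_i)-1/(a_iT'(c_i)P(c_i)^2)$. All weights and gaps of $\nu$ are at least $r^{2K}$, so $r^C\le|\sigma_*|\le Cr$.
* By (C2), $a_i\lesssim\min\{1,r/Q(c_i)^2\}$. The integral of this bound over $c_i$ is $O(r^{1/J})$, because $Q(c)^2$ is at least the $J$th power of the distance from $c$ to the nearest true center.

Integrating (C7) over these ranges and summing over the finitely many choices proves (C1), and with it Proposition 3. ∎

**Proof of Theorem 2.** Let $\bar V(r)$ be the volume $V_{K-1}(r)$ computed with the supremum norm. It does not depend on $n$, and $r^{2K}\lesssim\bar V(r)\le V_{K-1}(r)$.

Centers beyond $\log\kappa$ have negligible prior mass. Proposition 3 and Lemma 2(a,b) therefore give, for large $\kappa$,

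$$V_K(\kappa^{-1/2}\log\kappa)\le\kappa^{-\gamma'/3}\,\bar V(\kappa^{-1/2}\log^3\kappa).$$

Put $\Phi(\tau)=-\log\bar V(e^{-\tau/2})$. This function is nondecreasing, and $0\le\Phi(\tau)\le K\tau+C$ for $\tau\ge0$. Let $\tau_1=\log\kappa_1$ and $\ell=6\log(2\tau_1)$. For $\tau=\log\kappa\in[\tau_1,2\tau_1]$, Lemma 1 shows that $f^{K-1}$ beats $f^K$ with $\eta=\gamma'/24$ unless

$$\Phi(\tau)-\Phi(\tau-\ell)>\gamma'\tau_1/6 .$$

The left side is nonnegative, and its integral over $[\tau_1,2\tau_1]$ is at most $\ell\,\Phi(2\tau_1)=O(\ell\tau_1)$. The exceptional values of $\tau$ thus have measure $O(\ell)$. ∎

## Appendix D: Derivation of the overshoot for unknown widths

Use $\nu^*$ and $\nu^0$ from Appendix B.1 with $s=t=11$, $u=10$ and any positive $\lambda_i$. Then $K_0=21$ and $K=22$. For small $\delta$ put

$$\epsilon=\delta^9,\qquad r_0=\epsilon^2\delta^{42}=\delta^{60},\qquad r_j=r_0\delta^{-j}.$$

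Introduce the coordinates $\alpha=ae^{-bc^2/2}$, $h=bc$ and $y=(1-b)/\delta$, so that

$$e^{x^2/2}f^k(x;w)=\sum_l\alpha_l\exp\big(h_lx+\delta y_lx^2/2\big).\tag{D1}$$

For bounded $\alpha,h,y$, the prior of one peak is comparable to $\delta\,d\alpha\,dh\,dy$. The ground truth has $h_l=0$ and $\sum_l\alpha_l[y_l]=\nu^0$.

By Lemma 5, any limit point of $\epsilon^{-2}q^2\nu^0$ is supported on the limits of the ten atoms that are not main. It has the same first 20 moments as $\lambda$, so it is the ten-point Gauss quadrature of $\lambda$. The nodes of this quadrature strictly interlace the eleven roots of $q$. Hence the 21 atoms of $\nu^0$ have distinct limits. Eleven of the weights are $\asymp1$ and ten are $\asymp\epsilon^2$.

### 1. Lower bound for 22 peaks

First put $h=0$. Describe each doublet by its mass $A$, mean $m$, variance $v$ and weight fraction $\vartheta\in[1/3,2/3]$. It integrates a polynomial $\phi$ to

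$$A\big\{\phi(m)+\tfrac12v\,\phi''(m)+v^{3/2}\chi(m,\sqrt v,\vartheta)\big\},$$

with $\chi$ smooth.

Fix the fractions, and consider the map from the 33 variables $(A,m,v)$ to $m_0,\dots,m_{32}$. Work in a ball of radius $\epsilon^2/C$ about their values in $\nu^*$. There the derivative is within $O(\epsilon)$ of a fixed invertible confluent Vandermonde matrix. The value at the center is within $O(\epsilon^3)$ of the moments of $\nu^*$.

For $j<33$ we have $r_j\le\epsilon^3$. By the inverse function theorem, the box $|m_j-m_j(\nu^*)|\le r_j$, $j<33$, has a preimage of volume $\asymp\prod_{j<33}r_j$ within $O(\epsilon^3)$ of the center. On this preimage the higher moments differ from those of $\nu^*$ by $O(\epsilon^3)$.

Since $\delta^{33}\epsilon^3=r_0$, relation (B1) shows that each moment in the variable $\delta y$ is within $O(r_0)$ of the true one. Newton's formula (A1), applied to the kernel $\zeta\mapsto e^{\zeta x^2/2}$, gives $\sup|f^{22}-f_0|\lesssim r_0$. Lebesgue measure on a doublet is comparable to $\epsilon^{-1}dA\,dm\,dv\,d\vartheta$. These $(\alpha,y)$ therefore have volume $\asymp\epsilon^{-11}\prod_{j<33}r_j$.

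Now allow every $h$ with

$$\Big|\sum_l\alpha_lh_l(\delta y_l)^j\Big|\le r_0\qquad(j<22).$$

By the Vandermonde determinant, these $h$ have volume $\asymp\epsilon^{-11}\prod_{j<22}r_j$. By Newton's formula, the term of (D1) linear in $h$ is $O(r_0)$. Lagrange interpolation gives $|h_l|\lesssim r_0/(\epsilon\delta^{21})=\sqrt{r_0}$, so the higher terms are $O(r_0)$ as well. Hence

$$V_{22}(Cr_0)\gtrsim\delta^{22}\epsilon^{-22}\prod_{j<33}r_j\prod_{j<22}r_j=\delta^{2365}.\tag{D2}$$

### 2. Localization of smaller models

Put $\xi_l=h_l/\sqrt\delta$ and $N=82$. For a list of terms $(\alpha_l,\xi_l,y_l)$, let $M_j$ be the $j$th derivative at $0$ of $\sum_l\alpha_le^{\xi_lx+y_lx^2/2}$. A superscript $0$ marks the ground truth. Define

$$S=1+\max_l\big(|\xi_l|+|y_l|^{1/2}\big),\qquad\mathcal E=\max_{j\le N}S^{N-j}|M_j-M_j^0|,$$

with $S=1$ for the empty list.

**Lemma 7.** For each $\rho>0$ there is $\sigma>0$ with the following property. Suppose that $\epsilon\le\sigma$, and that a list of at most 21 terms with positive weights has $\mathcal E\le\sigma\epsilon^2$. Then it has exactly 21 terms, and after relabeling,

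$$|\xi_l|+|y_l-y_l^0|+|\alpha_l/\alpha_l^0-1|\le\rho .$$

*Proof.* We use the zero count of Kalai, Moitra and Valiant [15]: a nontrivial combination of $m$ Gaussian densities with distinct variances has at most $2m-2$ real zeros. Sign changes persist under small perturbations. So every combination of $m$ Gaussians, and every pointwise limit of such combinations, has at most $2m-2$ sign changes. The use of this count to identify mixtures from moments is also due to [15,16].

Suppose the lemma fails. All the conditions are semialgebraic, so we may select a counterexample depending semialgebraically on $\sigma\to0$. All its coordinates are then convergent Laurent series in a root of $\sigma$ [17].

We first prove a claim. Take a signed list of at most 42 such terms whose points $(\xi_l,y_l)$ converge, and group the terms by their limits. *The total weight of each group is $O(\max_{j\le N}|M_j|)$.*

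To see this, add a constant to all $y_l$ to make their limits positive. This changes $(M_j)_{j\le N}$ by a fixed invertible matrix. The $M_j$ are now the moments of the signed density $\sum_l\alpha_l\mathcal N(\xi_l,y_l)$ on $\mathbb R$.

If a group does not vanish identically, its leading term is a power of $\sigma$ times a nonzero polynomial times its limiting Gaussian. Let $\sigma^v$ be the dominant power among the groups. The signed density divided by $\sigma^v$ converges, pointwise and with all moments, to a function $\Psi$. This function is nonzero, because distinct Gaussians are linearly independent over the polynomials.

The function $\Psi$ has at most $N$ sign changes. Integrating it against the polynomial with simple roots at those points shows that one of its moments of order at most $N$ is nonzero. Thus $\max_{j\le N}|M_j|\asymp\sigma^v$, which proves the claim.

We apply the claim to the counterexample minus the ground truth. If $S\to\infty$, rescale $(\xi,y)$ to $(\xi/S,y/S^2)$. The true points tend to the origin, while at least one other point does not. Groups with a nonzero limit contain only positive weights, so each of those weights is $O(\mathcal ES^{-N})$. Deleting these terms changes $M_j$ by $O(\mathcal ES^{j-N})$ and does not increase $S$. The relation $\mathcal E=o(\epsilon^2)$ is preserved.

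After finitely many deletions $S$ is bounded. The claim then shows that every group has total weight $o(\epsilon^2)$. The 21 true terms have distinct limits and weights $\gtrsim\epsilon^2$, so each needs a partner with the same limit. Hence nothing was deleted, the partners are unique, and the weight ratios tend to $1$. This is a contradiction. ∎

### 3. Upper bound for at most 21 peaks

Let $r=\delta^{60-1/20}$, and suppose that

$$\delta^{60-1/60}\le\kappa^{-1/2}\le\delta^{60-1/30}.\tag{D3}$$

Outside a set of negligible prior mass, all parameters are at most $\log^2\kappa$ in absolute value. There, each fixed derivative of $\phi=f^k-f_0$ is bounded by a power of $\log\kappa$. Since $n\ge\kappa^2$, the condition $\|\phi\|\le r$ implies $\|\phi\|_{\rm c}\le2r$.

We use the interpolation inequality

$$\sup|\phi^{(j)}|\le C_m\|\phi\|_{\rm c}^{1-\vartheta}\|\phi\|_{C^m}^{\vartheta},\qquad\vartheta=\frac{2j+1}{2m+1},$$

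with $m$ arbitrarily large. It gives

$$|M_j-M_j^0|\le r\,\delta^{-j/2-o(1)}\qquad(j\le N).\tag{D4}$$

Also $S\le\delta^{-1/2-o(1)}$, so $\mathcal E\le r\delta^{-41-o(1)}=o(\epsilon^2)$. By Lemma 7, $V_k(r)$ is negligible for $k<21$. For $k=21$, only the neighborhoods described in that lemma contribute, up to a negligible mass.

On those neighborhoods consider the polynomial map

$$(\alpha,y,\xi)\longmapsto(M_0,M_2,\dots,M_{82};\ M_1,M_3,\dots,M_{41}).$$

Its Jacobian is $\prod_l\alpha_l^2$ times a polynomial in $(\xi,y)$. Near $\xi=0$,

$$M_{2j}=(2j-1)!!\sum_l\alpha_ly_l^j+O(|\xi|^2),\qquad M_{2j+1}=(2j+1)!!\sum_l\alpha_l\xi_ly_l^j+O(|\xi|^3).$$

At $\xi=0$ the polynomial is therefore a nonzero constant times $\prod_{l<l'}(y_l-y_{l'})^5$. For small fixed $\rho$, the Jacobian is $\gtrsim\epsilon^{40}$ in absolute value.

By Bézout's theorem the map has a bounded number of nondegenerate preimages. The prior of one peak is comparable to $\delta^{3/2}d\alpha\,d\xi\,dy$. The area formula and (D4) now give

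$$V_{21}(r)\le\delta^{21-o(1)}\,\epsilon^{-40}\,(r/r_0)^{63}\prod_{j<42}r_j\prod_{j<21}r_j=\delta^{2370-63/20-o(1)}\le\delta^{2366}.$$

Together with (D2), this verifies (1) for $K=22$ and all $k\le21$ throughout the range (D3). Choosing $\delta$ by $\kappa_1^{-1/2}=\delta^{60-1/30}$ proves Theorem 4. ∎
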